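\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\sloppy
\title{Minimax theory for free-knot spline regression with fractional local to unity root errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
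\maketitle

\begin{abstract}
We determine the minimax mean squared error for estimating a spline of degree $q$ with $k$ unknown knots from $N$ observations. The errors follow a Gaussian fractional local to unity root (FLUR) model with known memory parameter $d>0$ and known tempering parameter $0<\lambda\le1$. The bounds hold for all $q+2\le k\le N$, and the knots may be arbitrarily close. They match up to constants depending only on $d$ and $q$, except at $d=q+\frac32$, where a fractional power of a logarithm can separate them. Least squares attains the minimax order for all $N$, $k$ and $\lambda$ if and only if $d\le q+\frac12$. For larger $d$ it can lose a power of $1/\lambda$, and the minimax risk has a nonparametric phase whose exponent changes at $d=q+\frac32$. Between these two critical values, not knowing the knots can also cost a power of $1/\lambda$, whereas under independent errors it costs only a logarithm.
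\end{abstract}

\section{Introduction}

This paper asks how accurately a piecewise polynomial trend with unknown knots can be recovered from persistent errors. We observe
\begin{equation}\label{model}
Y(t)=\mu(t)+X_{d,\lambda}(t)\qquad(t=1,\ldots,N),
\end{equation}
where $X_{d,\lambda}$ is the stationary solution of
\begin{equation}\label{flur}
(1-e^{-\lambda}B)^dX_{d,\lambda}(t)=\zeta(t),\qquad t\in\Z .
\end{equation}
Here $B$ is the backward shift and the $\zeta(t)$ are independent standard normal variables. When $\lambda=\lambda_N\to0$, this is the fractional local to unity root (FLUR) model of De Brabanter and Sabzikar \cite{DS}. The case $d=1$ is a nearly integrated autoregression \cite{Phillips}, and invariance principles for general $d$ are due to Sabzikar and Surgailis \cite{SS}. The model is called strongly tempered when $N\lambda_N\to\infty$.

De Brabanter and Sabzikar \cite{DS} study the limit distribution of the least squares estimator when $\mu$ is a continuous piecewise polynomial with one unknown knot, following work of Beran and Weiersh\"auser \cite{BW} on long memory. In the strongly tempered case their limit is the one for white noise of variance $\lambda^{-2d}$. Such a limit theorem does not say whether least squares is a good estimator, or how many knots the data can support.

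For white noise these questions are settled. With $k$ free knots and $k$ above a constant, the minimax risk has order $(k/N)\log(eN/k)$ and least squares attains it. See Gao, Han and Zhang \cite{GHZ} for step functions and Shen, Han and Han \cite{SHH} for general splines. Under long memory, minimax rates are known over smoothness classes \cite{HH,Wang,JS} and for the location of one kink \cite{Wishart}. There are also results on least squares segmentation and model selection under dependence \cite{LM,CDM}, and on change points in autoregressive noise \cite{CLLR,RRRF}. We know of no earlier minimax result for free-knot splines that is uniform as the root approaches one.

Our main contribution is the order of the minimax risk over splines of degree $q$ with at most $k$ knots, for all $0<\lambda\le1$ and $q+2\le k\le N$. The parameters $d$, $\lambda$ and $k$ are treated as known. Write $m=N/k$. There are three ranges of $d$.

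For $0<d\le q+\frac12$, the risk has order $\log(e+\lambda m)$ times the variance of an average of about $m$ consecutive errors, and least squares attains it (Theorems \ref{thmLS} and \ref{thmlow}).

For $q+\frac12<d<q+\frac32$, and again for $d\ge q+\frac32$, a new phase appears once $\lambda^{2d}m^{2q+1}<1$. Up to logarithms, the risk is then
\begin{equation}\label{introrate}
\min\Big\{\lambda^{1-2d},\ \frac{\lambda^{-2d}}{N}\Big(1+k\,\big(\lambda^{2d}m^{2q+1}\big)^{1/\max(2q+3,\,2d)}\Big)\Big\}.
\end{equation}
Theorem \ref{thmhigh} also gives the logarithms exactly, with one exception: at $d=q+\frac32$ our bounds can differ by a fractional power of a logarithm. By \eqref{introrate}, the effective number of parameters can be far smaller than $k$. Thus even strongly tempered errors need not behave like white noise, and least squares can lose a polynomial factor (Corollary \ref{corLS}). For $q+\frac12<d<q+\frac32$, knowing the knots can save a further polynomial factor (Theorem \ref{thmknown}).

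The reason is that for $d>q+\frac12$ the errors are locally smoother than a knot. A large knot is visible in the differenced data, so the difficulty comes from many small knots that together imitate a slow movement of the errors. In our lower bounds these knots are scattered when $d<q+\frac32$ and packed into clusters when $d\ge q+\frac32$.

The proofs use several known ideas. The second stage of our estimator is a version of dyadic CART \cite{Donoho}, analyzed by Gaussian model selection \cite{BM} and adaptive splitting \cite{BS}. The threshold in the first stage is the one for linear functionals of a sparse vector \cite{CCT}. For denser vectors we use a Fourier device from the estimation of a null distribution \cite{CJ,KG}, where an inverse logarithm like ours also occurs. The corresponding lower bound uses moment matching, as in \cite{CL}. Here these devices must work for strongly correlated coordinates, uniformly in $\lambda$.

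Section \ref{secdef} defines the spline class and lists the properties of the errors that we need. Section \ref{secLS} treats least squares and the range $d\le q+\frac12$. Section \ref{sechigh} treats $d>q+\frac12$. The proofs are in Appendix \ref{secproofs}.

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $q$ and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$. The Euclidean norm is $\|\cdot\|$, convolution on $\Z$ is $*$, and $\hat g(\omega)=\sum_tg(t)e^{it\omega}$ for $|\omega|\le\pi$. The dyadic numbers are $1,2,4,\ldots$, and $\TV$ is the total variation distance between the laws of two random elements. We put
\[
X=X_{d,\lambda},\qquad \Delta=1-B,\qquad s=q+1,\qquad m=N/k,\qquad L=1/\lambda .
\]

\section{Splines and FLUR errors: Definitions and main properties}\label{secdef}

Fix an integer $q\ge0$. A knot of $\mu\in\R^N$ is an index $s<t\le N$ with $\Delta^s\mu(t)\ne0$. Let $\cS_q(k)$ be the set of vectors with at most $k$ knots. Such a vector is a polynomial of degree at most $q$ on each of at most $k+1$ intervals. Its coefficients and the spacing of its knots are unrestricted. The minimax risk in \eqref{model} is
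\[
R=\inf_{\hat\mu}\ \sup_{\mu\in\cS_q(k)}\frac1N\,\E\|\hat\mu-\mu\|^2 .
\]

Let $f(\omega)=|1-e^{-\lambda+i\omega}|^{-2d}$, so that $\Var\ip{g}{X}=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat g|^2f$. For $h>0$ define
\begin{equation}\label{defV}
V(h)=\int_0^{1/h}(\lambda+\omega)^{-2d}\,d\omega,\qquad W(h)=hV(h).
\end{equation}

\begin{prop}\label{propV}
Let $d>0$, $0<\lambda\le1$ and $h\ge1$.

\noindent(i) We have $f(\omega)\asymp(\lambda+|\omega|)^{-2d}$. For integer $h$, $\Var\sum_{t=1}^hX(t)\asymp h^2V(h)$.

\noindent(ii) If $h\ge L$, then $V(h)\asymp\lambda^{-2d}/h$. If $h\le L$, then
\[
V(h)\asymp\begin{cases}h^{2d-1},&d<1/2,\\ \log(eL/h),&d=1/2,\\ \lambda^{1-2d},&d>1/2.\end{cases}
\]
Also $V(h)\asymp\sum_{b\ge h}b^{-1}(\lambda+1/b)^{-2d}$, where the sum is over dyadic $b$.

\noindent(iii) $V$ decreases, $W$ increases, and $W(b)\le C(b/h)^{\min(2d,1/2)}W(h)$ for $1\le b\le h\le L$.
\end{prop}

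\section{Least squares spline regression with FLUR errors}\label{secLS}

The following assumptions are in force for the rest of the paper.

\smallskip
{\bf Assumption 1.} The errors satisfy \eqref{flur} with independent standard normal innovations, $d>0$ and $0<\lambda\le1$.

{\bf Assumption 2.} The number of knots satisfies $q+2\le k\le N$.
\smallskip

The results are not asymptotic, so $\lambda$ and $k$ may depend on $N$ in any way. The number $q+2$ is the number of knots of one B-spline. Let $\hat\mu_{LS}$ minimize $\|Y-g\|$ over $g\in\cS_q(k)$, and put
\[
R_{LS}=\sup_{\mu\in\cS_q(k)}\frac1N\,\E\|\hat\mu_{LS}-\mu\|^2 .
\]

\begin{thm}\label{thmLS}
Under Assumptions 1 and 2, $R_{LS}\asymp V(m)\log(e+\lambda m)$.
\end{thm}

\begin{thm}\label{thmlow}
Under Assumptions 1 and 2, if $d\le q+\frac12$, then $R\asymp V(m)\log(e+\lambda m)$.
\end{thm}

\begin{rem}{\rm
For $\lambda=1$ we recover the white noise order $(k/N)\log(eN/k)$. The logarithmic price for searching over the knots disappears when $k\ge N\lambda$. In that case the risk has order $(k/N)^{1-2d}$ for $d<\frac12$, and order $\log(ek/(N\lambda))$ for $d=\frac12$.}
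\end{rem}

\section{Spline regression with errors that are smoother than the knots}\label{sechigh}

In this section $d>q+\frac12$. Let $D=\max(2q+3,2d)$ and define
\[
\Lambda(x)=\begin{cases}\log(ex),&x\ge1,\\ 1/\log(e/x),&0<x<1,\end{cases}
\qquad
\Phi(x)=\begin{cases}\log(ex),&x\ge1,\\ x^{1/D},&0<x<1.\end{cases}
\]
Put
\begin{equation}\label{defA}
A=\begin{cases}\Lambda(\lambda^dm^{2q+2}),&d<q+\frac32,\\ \log(em),&d\ge q+\frac32,\end{cases}
\qquad\qquad \rho=A\,\lambda^{2d}m^{2q+1}.
\end{equation}
One may think of $A$ as the squared size of a knot that can be hidden in the errors. Then $\rho$ is the squared norm of a B-spline of width $m$ with such knots, in units of the long-run variance $\lambda^{-2d}$. Finally, let
\begin{equation}\label{defRstar}
R_*=\min\Big\{\lambda^{1-2d},\ \frac{\lambda^{-2d}}N\big(1+k\,\Phi(\rho)\big)\Big\}.
\end{equation}

\begin{thm}\label{thmhigh}
Let Assumptions 1 and 2 hold.
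\begin{itemize}
\item[(a)] If $d>q+\frac12$ and $d\ne q+\frac32$, then $R\asymp R_*$.
\item[(b)] If $d=q+\frac32$, then $cR_*\le R\le CR_*\{\log(e+1/\rho)\}^{1/(2q+3)}$.
\end{itemize}
\end{thm}

The first term in \eqref{defRstar} is attained by $\hat\mu=Y$. The estimator for the second term has two stages. It first estimates the sparse vector $\Delta^s\mu$ from $\Delta^sY$ and sums the estimate $s$ times. This removes the large knots but leaves an error that accumulates over time. It then estimates that error from the residuals by a penalized piecewise polynomial fit.

\begin{cor}\label{corLS}
The ratio $R_{LS}/R$ is bounded over all $N,k,\lambda$ allowed by Assumptions 1 and 2 if and only if $d\le q+\frac12$. If $d>q+\frac12$, $N=k/\lambda$ and $k\ge1/\lambda$, then
\[
R/R_{LS}=\lambda^{(2d-2q-1)/D+o(1)}\qquad\text{as }\lambda\to0 .
\]
\end{cor}

The next theorem shows that the exponent $1/(2q+3)$ is caused by the knots being unknown.

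\begin{thm}\label{thmknown}
Let Assumptions 1 and 2 hold, with $q+\frac12<d<q+\frac32$ and $\lambda^{2d}m^{2q+1}\le1$. For every set $S$ of at most $k$ indices there is an estimator $\hat\mu_S$ such that, whenever all knots of $\mu$ lie in $S$,
\[
\frac1N\,\E\|\hat\mu_S-\mu\|^2\le C\,\frac{\lambda^{-2d}}N\Big(1+k\,\big(\lambda^{2d}m^{2q+1}\big)^{1/\max(2q+2,\,2d)}\Big).
\]
\end{thm}

\begin{rem}{\rm
Consider step functions in nearly integrated AR(1) noise, that is, $q=0$ and $d=1$. For $L\le N$, Theorem \ref{thmhigh} reads
\[
R\asymp\frac{L^2}N+\begin{cases}
L^2m^{-1}\log\big(eL^{-2}m\log(em)\big),& m\log(em)\ge L^2,\\
L^{4/3}m^{-2/3}\log^{1/3}(em^2/L),& m\ge\sqrt L\ \text{ and }\ m\log(em)\le L^2,\\
L,& m\le\sqrt L.
\end{cases}
\]
For $m=L$ and $N\ge L^2$, least squares has risk of order $L$, which is no better than the raw data. The minimax risk has order $L^{2/3}\log^{1/3}(eL)$. With known knots the risk is at most $CL^{1/2}$.}
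\end{rem}

\begin{rem}{\rm
The minimax bounds also hold for continuous piecewise polynomials, the trends considered in \cite{DS}. For $q\ge1$, let $\mathcal C_q(k)$ be the set of vectors obtained by sampling at the points $t/N$ a continuous piecewise polynomial of degree at most $q$ with at most $k$ real knots. Consecutive polynomial pieces of a vector in $\cS_q(k)$ agree at $q$ design points, and a real knot affects at most $s$ differences of order $s$. Hence $\cS_q(k)\subset\mathcal C_q(k)\subset\cS_q(sk)$. Our rates change by at most a constant factor when $k$ is replaced by $\min(sk,N)$.}
\end{rem}

\begin{rem}{\rm
The estimators use $d$, $\lambda$ and $k$, and we do not study adaptation to them. For $d\ge q+\frac32$, the first stage is a search over sparse vectors, and the lower bound for $\rho<1$ uses adjacent knots. A minimum spacing condition may therefore change the rate in that range.}
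\end{rem}

\appendix
\section{Proofs}\label{secproofs}

We prove Proposition \ref{propV} and seven lemmas, and then the theorems. Lemmas \ref{lemtree} and \ref{lemphi} serve the upper bounds, and Lemmas \ref{lemassouad}--\ref{lembasic} serve the lower bounds. We use Gaussian concentration, the Sudakov--Fernique inequality and Sudakov's minoration in their standard forms \cite{LT}. Put
\[
\beta=2s-1-2d,\qquad p=\lceil d\rceil+1 .
\]
Thus $\beta\ge0$ exactly when $d\le q+\frac12$. When $\beta<0$ we also put
\begin{equation}\label{defh}
h_*=m\max(1,\rho^{-1/D}),\qquad y=m^2/h_* .
\end{equation}

\pf{Proposition \ref{propV}} The order of $f$ follows from
\begin{equation}\label{modulus}
|1-e^{-\lambda+i\omega}|^2=(1-e^{-\lambda})^2+4e^{-\lambda}\sin^2(\omega/2).
\end{equation}
The Fourier transform of $\1_{[1,h]}$ has modulus of order $h$ for $|\omega|\le1/h$, and at most $\pi/|\omega|$ elsewhere. The first range contributes order $h^2V(h)$ to the variance. The second contributes at most $Ch(\lambda+1/h)^{-2d}\le Ch^2V(h)$. Part (ii) follows by evaluating \eqref{defV}, or by splitting the integral at dyadic points. Part (iii) follows from (ii) and $W(h)=\int_0^1(\lambda+u/h)^{-2d}du$. \eop

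\begin{lem}\label{lemalg}
Let $\beta<0$ and let $m\ge1$ be real. Then $A\le C\log(em)$ and $\rho\le C(\lambda m)^{2d}$. If $d<s+\frac12$, then $A\asymp\Lambda(y)$. If in addition $\rho\le1$, then
\begin{equation}\label{balance}
A\,(h_*/m)^2\,h_*^{2s-1}=A\,h_*^{2s}/y=\lambda^{-2d}.
\end{equation}
\end{lem}

\pf{Lemma \ref{lemalg}} The bound on $A$ holds because $\lambda\le1$. It gives $\rho=Am^\beta(\lambda m)^{2d}\le C(\lambda m)^{2d}$. Let $d<s+\frac12$ and $x=\lambda^dm^{2s}$. Then $\rho m^{2s+1}=x^2\Lambda(x)$, which lies between $x^2$ and $x^3$. If $\rho\ge1$, this gives $m\le x\le m^{2s}$, while $y=m$. If $\rho\le1$, then $y^{2s+1}=x^2\Lambda(x)$. In both cases $\Lambda(x)\asymp\Lambda(y)$. Finally, \eqref{balance} restates $(h_*/m)^{2s+1}=1/\rho$. \eop

For the next lemma let $d>\frac12$ and $L\le N$. Put $b_j=N2^{-j}$, and let $j_0$ be the largest $j$ with $b_j\ge L$. For $0\le j\le j_0$, the \emph{cells} of level $j$ are the sets of integers in $((i-1)b_j,ib_j]$, $1\le i\le2^j$. Cells of level $j_0$ are \emph{terminal}. A \emph{tree partition} $\mathcal P$ arises from $\{1,\ldots,N\}$ by repeatedly splitting nonterminal cells in two, so $|\mathcal P|$ is one more than the number of splits. Let $E_{\mathcal P}$ be the space of vectors that are polynomials of degree at most $q$ on the nonterminal cells of $\mathcal P$ and arbitrary on its terminal cells.

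\begin{lem}\label{lemtree}
Let $\nu$ be a random vector, which may depend on $X$. Let $\hat\nu$ minimize $\|\nu+X-g\|^2+4C_0\lambda^{-2d}|\mathcal P|$ over $\mathcal P$ and $g\in E_{\mathcal P}$, for a suitable $C_0=C_0(d,q)$. Then
\[
\E\|\hat\nu-\nu\|^2\le C\,\E\min_{\mathcal P}\big\{\dist^2(\nu,E_{\mathcal P})+\lambda^{-2d}|\mathcal P|\big\}.
\]
\end{lem}

\pf{Lemma \ref{lemtree}} Let $\Pi_{\mathcal P}$ be the projection on $E_{\mathcal P}$. The covariance matrix of $X$ has norm at most $C\lambda^{-2d}$. A terminal cell has at most $3L$ points, and $\Var X(t)\le C\lambda^{1-2d}$. Hence $\E\|\Pi_{\mathcal P}X\|^2\le C\lambda^{-2d}|\mathcal P|$. By Gaussian concentration, for a large $C_0$,
\[
\PP\big(\|\Pi_{\mathcal P}X\|^2>C_0\lambda^{-2d}(|\mathcal P|+u)\big)\le e^{-2|\mathcal P|-u},\qquad u\ge0 .
\]
At most $4^n$ tree partitions have $n$ cells. Therefore $\Omega=\max_{\mathcal P}(\|\Pi_{\mathcal P}X\|^2-C_0\lambda^{-2d}|\mathcal P|)_+$ has mean at most $C\lambda^{-2d}$.

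Let $\hat{\mathcal P}$ be the selected partition, and take any $\mathcal P$ and $g\in E_{\mathcal P}$. The vector $\hat\nu-g$ belongs to the space of the common refinement, which has at most $|\mathcal P|+|\hat{\mathcal P}|$ cells. So
\[
2\ip{X}{\hat\nu-g}\le\tfrac12\|\hat\nu-\nu\|^2+\tfrac12\|g-\nu\|^2+4C_0\lambda^{-2d}(|\mathcal P|+|\hat{\mathcal P}|)+4\Omega .
\]
Comparing the criterion at $\hat\nu$ and at $g$ now gives
$\|\hat\nu-\nu\|^2\le3\|g-\nu\|^2+16C_0\lambda^{-2d}|\mathcal P|+8\Omega$
for every outcome. Minimize and take expectations. \eop

\begin{lem}\label{lemphi}
Let $\xi$ be $N(0,\sigma^2)$ with $\sigma\asymp1$, and let $r=r(d,q)$ be a positive integer. For every $a>0$ there is a function $\phi$ such that $\phi(\xi)$ is orthogonal to all polynomials in $\xi$ of degree less than $r$, and
\[
|\E\phi(v+\xi)-v|\le Ca\qquad\text{for all }v\in\R .
\]
Moreover, $\tau_0=\Var\phi(\xi)$ and $\tau_1=\sup_v\Var\phi(v+\xi)$ satisfy $\tau_0\le Ce^{-ca^2}$ and $\tau_1\le Ca^2$ if $a\ge1$, and $\tau_0\le\tau_1\le Ce^{C/a^2}$ if $a<1$.
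\end{lem}

\pf{Lemma \ref{lemphi}} For $a\ge1$ take $\phi(u)=u\1_{\{|u|>a\}}-P(u)\1_{\{|u|\le\sigma\}}$, where $P$ is the polynomial of degree less than $r$ that gives the orthogonality. In the variable $u/\sigma$, its coefficients solve a linear system with a fixed positive definite matrix and a right side of size at most $Ce^{-ca^2}$. Hence $|P|\le Ce^{-ca^2}$ on $[-\sigma,\sigma]$ and $|\phi(u)-u|\le Ca$. The claims follow.

For $a<1$, solve a Vandermonde system to obtain $S(x)=\sum_{j=1}^rc_j\sin(jx)$ with $S(x)=x+O(x^{2r+1})$ at zero. Put
\[
\phi(u)=u-a\sum_{j=1}^rc_j\,e^{j^2\sigma^2/(2a^2)}\sin(ju/a).
\]
Then $\E\phi(v+\xi)=v-aS(v/a)$, and the bias and variance bounds follow. The $j$th derivative of this function at $v=0$ vanishes for $j<r$. It also equals $\sigma^{-j}\E[\phi(\xi)\mathrm{He}_j(\xi/\sigma)]$, where $\mathrm{He}_j$ is the Hermite polynomial. This gives the orthogonality. \eop

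The next lemma is a form of Assouad's lemma \cite{Tsybakov}. In the lower bounds, random signals are always independent of $X$.

\begin{lem}\label{lemassouad}
Let $\Pi_1,\ldots,\Pi_n$ be the projections on mutually orthogonal subspaces of $\R^N$. Let $g_i^0,g_i^1$ be random vectors in $\cS_q(k_i)$, where $\sum_ik_i\le k$. Suppose that $\|\Pi_i(g-g')\|\ge r_i$ for all possible values $g$ of $g_i^0$ and $g'$ of $g_i^1$, and that $\TV(X+g_i^0,X+g_i^1)\le1-\gamma$. Then $NR\ge\frac\gamma8\sum_ir_i^2$.
\end{lem}

\pf{Lemma \ref{lemassouad}} Take the vectors independent, and let $\mu=\sum_ig_i^{\epsilon_i}$ with independent fair bits $\epsilon_i$. Then $\mu\in\cS_q(k)$. Fix $i$ and reveal all other summands. Any test for $\epsilon_i$ errs with probability at least $\gamma/2$. The minimum distance test built from $\Pi_i\hat\mu$ is correct when $\|\Pi_i(\hat\mu-\mu)\|<r_i/2$. Hence $\E\|\Pi_i(\hat\mu-\mu)\|^2\ge\gamma r_i^2/8$. Sum over $i$. \eop

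For a finitely supported sequence $g$ on $\Z$, put $\|g\|_*^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat g|^2/f$.

\begin{lem}\label{lemcompare}
(i) For nonrandom $g$, $\TV(X,X+g)\le\|g\|_*$.

\noindent(ii) Let $\psi$ and $G$ be finitely supported sequences, with $G$ even and $|\hat\psi|^2/f\le\hat G$. Let $z^0,z^1$ be random sequences supported in a fixed finite set. Write $G$ also for the matrix $(G(t-t'))$ on this set, and let $Z$ be an independent standard normal vector. Then
\[
\TV(X+\psi*z^0,X+\psi*z^1)\le\TV(G^{1/2}z^0+Z,\,G^{1/2}z^1+Z).
\]
If $z^0=0$ and $\E\exp\ip{z}{Gz'}\le K$ for independent copies $z,z'$ of $z^1$, the right side is at most $1-1/(2K)$.
\end{lem}

\pf{Lemma \ref{lemcompare}} The data $X+g$ are a function of the whole sequence $\zeta+(1-e^{-\lambda}B)^dg$. This is white noise shifted by a vector of norm $\|g\|_*$, which proves (i). For $g=\psi*z$, that experiment is equivalent to observing $\Gamma^{1/2}z+Z$, where $\ip{z}{\Gamma z}=\|\psi*z\|_*^2\le\ip{z}{Gz}$. Thus $\Gamma^{1/2}=MG^{1/2}$ for a contraction $M$. Multiplying $G^{1/2}z+Z$ by $M$ and adding independent $N(0,I-MM^T)$ noise reproduces the law of $\Gamma^{1/2}z+Z$. This proves the displayed inequality. Lastly, $\E\exp\ip{z}{Gz'}$ equals $1+\chi^2$ for the mixture against $N(0,I)$, and $1-\TV\ge1/\{2(1+\chi^2)\}$ by \cite[Lemmas 2.6 and 2.7]{Tsybakov}. \eop

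For an integer $h\ge1$, let $\psi_h$ be the $s$-fold convolution of $\1_{[0,h)}$. This discrete B-spline is supported in $[0,sh)$ and has sum $h^s$, and $\Delta^s\psi_h$ has $s+1$ nonzero entries. So $\psi_h*z$ has at most $s+1$ knots for each nonzero entry of $z$. If $z$ is supported in an interval of length at most $Ch$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{energy}
\|\psi_h*z\|^2\ge c\,h^{2s-1}\Big(\sum_tz(t)\Big)^2 .
\end{equation}
Let $T_h(t)=(1-|t|/h)_+$, so that $F_h=\hat T_h$ is the Fej\'er kernel. Put $H=T_1$ if $d\ge s$. If $d<s$, put $H=\sum_{b\le h}b^\beta T_b$, summed over dyadic $b$.

\begin{lem}\label{lemkernel}
Lemma \ref{lemcompare}(ii) applies to $\psi_h$ with $G=C(\lambda^{2d}h^{2s-1}T_h+H)$. Let $U,U'$ be independent and uniform on $n$ consecutive integers, and let $w\ge0$.

\noindent(i) If $\beta\ge0$, $n\ge h$ and $wh^\beta\le c$, then $\E e^{wH(U-U')}\le C$.

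\noindent(ii) If $\beta<0$, then $H(t)\le C(1+|t|)^\beta$ and $\E e^{wH(U-U')}\le1+Cwe^{Cw}n^{\max(\beta,-1)}$.
\end{lem}

\pf{Lemma \ref{lemkernel}} We have $|\hat\psi_h|^2=(hF_h)^s$, $hF_h\le\min(h,\pi/|\omega|)^2$ and $1/f\le C(\lambda^{2d}+|\omega|^{2d})$. First, $|\hat\psi_h|^2\le h^{2s-1}F_h$. Next, $|\omega|^{2d}|\hat\psi_h|^2\le C=CF_1$ if $d\ge s$. If $d<s$, let $b$ be the largest dyadic number not exceeding $\min(h,\pi/|\omega|)$. Then $F_b(\omega)\ge cb$, so $|\omega|^{2d}|\hat\psi_h|^2\le Cb^{2s-2d}\le Cb^\beta F_b(\omega)$. This proves the first assertion.

For $\beta>0$, (i) holds because $H\le Ch^\beta$. For $\beta=0$, $H$ vanishes outside $|t|<h$, where $e^{wH(t)}\le\{2h/\max(|t|,1)\}^{1/2}$ for small $w$. Since $\PP(U-U'=t)\le1/n$, (i) follows. The bound on $H$ in (ii) is a geometric sum. Finally, $e^{wH}-1\le we^{wH(0)}H$ and $n^{-1}\sum_{|t|<n}H(t)\le Cn^{\max(\beta,-1)}$. \eop

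From now on, $\varepsilon>0$ denotes a sufficiently small constant depending on $d$ and $q$.

\begin{lem}\label{lembasic}
(i) $R\ge cV(N)$.

\noindent(ii) Let $x=\lambda m$ if $\beta\ge0$, and $x=\rho^{1/(2s-1)}$ if $\beta<0$. If $x\ge1$, then $R\ge c\lambda^{-2d}m^{-1}\log(ex)$.
\end{lem}

\pf{Lemma \ref{lembasic}} (i) Suppose $g=1$ on $[1,N]$. Lemmas \ref{lemassouad} and \ref{lemcompare}(i), applied to $0$ and $g/(2\|g\|_*)$, give $R\ge c\|g\|_*^{-2}$. For an integer $b\ge N$, let $g_b$ be the convolution of $\1_{[-2pb,2pb]}$ with $p$ copies of $b^{-1}\1_{[0,b)}$. Then $g_b=1$ on $[1,N]$ and $|\hat g_b|\le Cb(1+b|\omega|)^{-p-1}$. Hence $\|g_b\|_*^2\le Cb(\lambda+1/b)^{2d}$. Take $b=N$ if $N\ge L$ or $d<\frac12$, and $b=\lceil L\rceil$ if $N<L$ and $d>\frac12$.

If $N<L$ and $d=\frac12$, let $J=\lceil\log_2(2L/N)\rceil\asymp V(N)$ and $g=J^{-1}\sum_{j=0}^{J-1}g_{2^jN}$. Summing the bounds on $\hat g_b$ gives $|\hat g|\le CJ^{-1}(\lambda+|\omega|)^{-1}(1+N|\omega|)^{-p}$. So $\|g\|_*^2\le C/J$.

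(ii) Take $\lfloor k/(s+1)\rfloor\asymp k$ disjoint windows of length $(s+1)\lfloor m\rfloor$. Let $h=\lceil\lfloor m\rfloor/\sqrt x\,\rceil$. Since $x\le Cm\log(em)$, we have $h\asymp m/\sqrt x$. In each window compare $0$ with $a\psi_h(\cdot-U)$, where $U$ is uniform on the first $\lfloor m\rfloor$ points and
\[
a^2=\varepsilon\lambda^{-2d}h^{1-2s}\log(ex).
\]
We claim that $\E e^{a^2G(U-U')}\le C$. By the Cauchy--Schwarz inequality, the two parts of $G$ can be treated separately. The part with $T_h$ gives at most $1+C(h/m)(ex)^{C\varepsilon}\le C$. For the part with $H$ we use Lemma \ref{lemkernel}. If $\beta\ge0$, then $a^2h^\beta\le C\varepsilon x^{-d}\log(ex)\le C\varepsilon$. If $\beta<0$, then $a^2\le C\varepsilon A\rho^{-1/2}\log(ex)\le C\varepsilon\log(em)$. In both cases the claim follows.

By \eqref{energy}, each signal has squared norm at least $c\lambda^{-2d}\log(ex)$. Apply Lemmas \ref{lemcompare} and \ref{lemassouad}, with $\Pi_i$ the restriction to the $i$th window. \eop

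\pf{Theorem \ref{thmLS}}

\step{Upper bound.} The vector $\hat\mu_{LS}-\mu$ lies in $\cS_q(2k)$. It is therefore polynomial on each interval of a partition into at most $Ck$ intervals $I$ of length at most $m$. Let $\Pi_I$ project on the polynomials of degree at most $q$ on $I$. From $\|\hat\mu_{LS}-\mu\|^2\le2\ip{X}{\hat\mu_{LS}-\mu}$ we get $\|\hat\mu_{LS}-\mu\|^2\le4\sum_I\|\Pi_IX\|^2$.

For dyadic $b\le m$ and $0\le i<N/b$, put
\[
Z_{b,i}=\frac1b\max_{I'}\Big(\sum_{t\in I'}X(t)\Big)^2,
\]
where $I'$ runs over the intervals in $(ib,(i+3)b]$. A polynomial of unit norm on $I$ has supremum and total variation at most $C|I|^{-1/2}$. By summation by parts, $\|\Pi_IX\|^2\le CZ_{b,i}$ if $b\le|I|<2b$ and $I$ starts in $(ib,(i+1)b]$. Each pair $(b,i)$ arises from at most one interval of the partition. Hence, for any $u>0$,
\[
\|\hat\mu_{LS}-\mu\|^2\le Cku+C\sum_{b,i}(Z_{b,i}-u)_+ .
\]
The sum over $I'$ has variance at most $C|I'|W(b)$. Comparison with Brownian motion and Gaussian concentration give $\PP(Z_{b,i}>u)\le Ce^{-cu/W(b)}$. Take $u=C_1W(m)\log(e+\lambda m)$ with $C_1$ large. Since $W(b)\le W(m)$,
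\[
\E\sum_{b,i}(Z_{b,i}-u)_+\le\frac{CNW(m)}{e+\lambda m}\sum_{b\le m}\frac1b\,e^{-W(m)/W(b)}\le\frac{CNW(m)}{(e+\lambda m)\min(m,L)}\le CNV(m).
\]
The middle step uses Proposition \ref{propV}(iii). Also $ku=C_1NV(m)\log(e+\lambda m)$.

\step{Lower bound.} Let $\mu=0$. The set $\cS_q(k)$ is a finite union of subspaces, and $\|\hat\mu_{LS}\|$ is the largest norm of a projection of $X$ on one of them. Use the windows from the proof of Lemma \ref{lembasic}(ii), and let $h=\lfloor\min(m,L)\rfloor$. Each window contains $n=\lfloor\lfloor m\rfloor/h\rfloor$ translates $g$ of $\psi_h/\|\psi_h\|$, spaced $h$ apart. So $\|\hat\mu_{LS}\|^2$ is at least the sum over the windows of $\max_g\ip{g}{X}^2$.

Since $\|\psi_h\|^2\le h^{2s-1}$, the frequencies $|\omega|\le1/h$ give $\Var\ip{g}{X}\ge cW(h)\ge cW(m)$. If $n\ge2$, then $h\asymp L$. The same frequencies then give $\Var\ip{g-g'}{X}\ge c\lambda^{-2d}$ for distinct translates, because $\int_0^{1/h}|1-e^{iu\omega}|^2d\omega\ge c/h$ for $u\ge h$. By Sudakov's minoration, $\E\max_g\ip{g}{X}^2\ge cW(m)\log(e+\lambda m)$. Sum over the windows. \eop

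\pf{Theorem \ref{thmlow}} The upper bound is Theorem \ref{thmLS}. For $\lambda m\ge1$ the lower bound is Lemma \ref{lembasic}(ii). It remains to prove $R\ge cV(m)$.

Fix a dyadic $K\ge2(s+1)$. For each dyadic $h$ with $m\le h\le N/K$, take all windows $(iKh,(i+1)Kh]$ contained in $(0,N]$. In each one compare $0$ with $a\psi_h(\cdot-U)$, where $U$ is uniform on the first $h$ points and $a^2=\varepsilon h^{1-2s}(\lambda+1/h)^{-2d}$. The total number of knots is at most $\sum_hN/(2h)\le k$. We have $a^2\lambda^{2d}h^{2s-1}\le\varepsilon$ and $a^2h^\beta\le\varepsilon$, so $\E e^{a^2G(U-U')}\le C$ by Lemma \ref{lemkernel}(i).

In Lemma \ref{lemassouad}, let $\Pi_i$ project on the Haar vector of the window. These vectors are orthonormal across all windows and scales. Each signal lies in the left half of its window, so its squared Haar coefficient is $a^2h^{2s-1}/K$. We obtain
\[
R\ge c\sum_{m\le h\le N/K}h^{-1}(\lambda+1/h)^{-2d}.
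\]
By Lemma \ref{lembasic}(i), the terms with $h>N/K$ also sum to at most $CR$. Proposition \ref{propV}(ii) completes the proof. \eop

\pf{Theorem \ref{thmhigh}, upper bounds} Here $d>\frac12$, so the estimator $Y$ has risk at most $C\lambda^{1-2d}$. We may therefore assume $L\le N$. Put $v=\Delta^s\mu$ and $\xi=\Delta^sX$, so that $\Delta^sY=v+\xi$ on $(s,N]$.

Given an estimator $\hat v$ of $v$, let $\tilde\mu$ solve $\Delta^s\tilde\mu=\hat v$ with $\tilde\mu(1)=\cdots=\tilde\mu(s)=0$, and put $\nu=\mu-\tilde\mu$. Apply Lemma \ref{lemtree} to the observable vector $Y-\tilde\mu=\nu+X$, and set $\hat\mu=\tilde\mu+\hat\nu$. Let $z=v-\hat v$, with $z(t)=0$ for $t\le s$. On any cell $I$,
\begin{equation}\label{taylor}
\nu(t)=P_I(t)+\sum_{u\in I,\ u\le t}\binom{t-u+q}{q}z(u),
\end{equation}
where $P_I$ is a polynomial of degree at most $q$. The coefficients in the sum are at most $|I|^{s-1}$. Let $\mathcal E_I=\sum_{t\in I}(\nu(t)-P_I(t))^2$. By Lemma \ref{lemtree}, for any random tree partition $\mathcal P$,
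\begin{equation}\label{reduction}
\E\|\hat\mu-\mu\|^2\le C\,\E\Big(\lambda^{-2d}|\mathcal P|+\sum_{I\in\mathcal P\text{ nonterminal}}\mathcal E_I\Big).
\end{equation}

\step{Step 1: the case $d<s+\frac12$.} Let $\theta=\min(2s-2d+1,\frac12)>0$ and $f_\xi=|1-e^{i\omega}|^{2s}f$. By \eqref{modulus}, $f_\xi\le C|\omega|^{\theta-1}$ and $|f_\xi'|\le C|\omega|^{\theta-2}$, while $f_\xi\ge c$ on $[1,\pi]$. So $\Var\xi(t)\asymp1$. Splitting the Fourier integral at $1/|t|$ and integrating by parts shows that the correlation of $\xi$ at lag $t$ is at most $C(1+|t|)^{-\theta}$ in absolute value.

Fix an integer $r>1/\theta$, and let $a^2=C_1\Lambda(y)\asymp A$ with $C_1$ large. With $\phi$ from Lemma \ref{lemphi}, put $\hat v(t)=\phi(\Delta^sY(t))$. Let $k_I$ be the number of knots of $\mu$ in $I$. For weights $|c_t|\le1$ we have
\begin{equation}\label{mehler}
\E\Big(\sum_{t\in I}c_tz(t)\Big)^2\le C\big(Ak_I^2+\tau_1k_I^{2-\theta}+\tau_0|I|\big).
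\end{equation}
Indeed, $\E z(t)$ vanishes off the knots and is at most $Ca$ in absolute value on them. Split the centered sum into knots and other points. By Mehler's formula, the absolute covariance at lag $t$ is at most $C\tau_1(1+|t|)^{-\theta}$ in the first part, and at most $C\tau_0(1+|t|)^{-r\theta}$ in the second. Summing gives \eqref{mehler}.

We claim that, for $|I|\le2h_*$,
\begin{equation}\label{cellerror}
\E\,\mathcal E_I\le CAk_I^2|I|^{2s-1}+C\lambda^{-2d}.
\end{equation}
By \eqref{taylor}, $\E\,\mathcal E_I$ is at most $|I|^{2s-1}$ times the right side of \eqref{mehler}. Suppose $y\ge1$. Then $\tau_1\le CA$ and, for $C_1$ large, $\tau_0\le Cy^{-2s}$. Hence $\tau_0h_*^{2s}\le C\lambda^{-2d}$. This follows from \eqref{balance} if $\rho\le1$, and from $h_*=y=m$ if $\rho\ge1$. Suppose $y<1$, so that $\rho<1$. For $C_1$ large, $\tau_0\le\tau_1\le CAy^{-\theta}\le CA/y$. As $1/y\le h_*/m$, we also have $\tau_1k_I^{2-\theta}\le CA\{k_I^2+(h_*/m)^2\}$. Now \eqref{balance} gives \eqref{cellerror}.

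Starting from the root, split a nonterminal cell $I$ of level $j$ if $b_j>h_*$ or $Ak_I^2b_j^{2s-1}>\lambda^{-2d}$. The resulting partition is nonrandom, and its nonterminal cells have $\E\,\mathcal E_I\le C\lambda^{-2d}$. The levels with $b_j>h_*$ account for at most $2N/h_*\le2k\Phi(\rho)$ splits. Since $\sum_Ik_I\le k$ on each level, any other level accounts for at most
\[
k\min\big\{1,\ \sqrt\rho\,(b_j/m)^{s-1/2}\big\}
\]
splits. The sum over $b_j\le h_*$ is at most $Ck\log(e\rho)$ if $\rho\ge1$, and at most $Ck\rho^{1/(2s+1)}$ if $\rho<1$. So $|\mathcal P|\le1+Ck\Phi(\rho)$, and \eqref{reduction} gives the result.

\step{Step 2: the case $d\ge s+\frac12$.} Here $\rho\ge\lambda^{2d}$, so $\Phi(\rho)\ge\lambda$. If $m\le12p^2+1$, then $R_*\asymp\lambda^{1-2d}$ and we are done. Assume $m>12p^2+1$.

Let $\alpha=d-s-\frac12$. Put $\sigma(u)=u^\alpha$ if $\alpha>0$, and $\sigma(u)=\sqrt{\log(eu)}$ if $\alpha=0$. With $\Delta_u=1-B^u$,
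\[
\Var\Delta_u^p\xi(t)\le C\int_0^\pi\min(1,u\omega)^{2p}\,\omega^{-2\alpha-1}d\omega\le C\sigma(u)^2 .
\]
Fix $\ell\in[1,L]$, to be chosen below, and let $\ell_i=\min(\lceil2^i\ell\rceil,2k)$ for $i\ge0$. Write $|\cdot|_{(2k)}$ for the sum of the $2k$ largest absolute entries of a vector. For vectors $g$ indexed by $(s,N]$, define the seminorms
\[
M_i(g)=\frac1{2p\ell_i}\sum_{u=1}^{2p\ell_i}|\Delta_u^pg|_{(2k)},\qquad M(g)=\sum_{i\ge0}2^{-i(\alpha+1)}M_i(g),
\]
where each difference is taken at the points where it is defined. We have $|g|_{(2k)}\le2kw+\sum_t(|g(t)|-w)_+$ for every $w>0$. Taking $w=C\sigma(u)\sqrt{\log(em)}$ gives $\E|\Delta_u^p\xi|_{(2k)}\le Ck\sqrt A\,\sigma(u)$. Hence $\E M(\xi)\le Ck\sqrt A\,\sigma(\ell)$.

Let $\hat v$ minimize $M(\Delta^sY-g)$ over vectors $g$ with at most $k$ nonzero entries. Then the support $S$ of $z$ has at most $2k$ points, and $M(z)\le2M(\xi)$. Therefore
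\begin{equation}\label{Mi}
\E M_i(z)\le C2^{i(\alpha+1)}k\sqrt A\,\sigma(\ell).
\end{equation}

Call $t\in S$ \emph{$i$-isolated} if at most $\ell_i$ points of $S$ lie within distance $2p^2\ell_i$ of $t$. This distance is at most $(N-s)/3$. Let $t$ be $i$-isolated and in the right half of $(s,N]$. For at least half of the values $u\le2p\ell_i$, none of $t-u,\ldots,t-pu$ lies in $S$, and then $\Delta_u^pz(t)=z(t)$. In the left half we use $\Delta_u^pz(t+pu)=\pm z(t)$ in the same way. Averaging over $u$ gives
\begin{equation}\label{isolated}
\sum_{t\ i\text{-isolated}}|z(t)|\le4M_i(z).
\end{equation}
If $\ell_i=2k$, all points of $S$ are $i$-isolated. Otherwise, choose a maximal set of non-isolated points at mutual distances greater than $4p^2\ell_i$. It has at most $2k/\ell_i$ elements, so the non-isolated points are covered by that many intervals of length $C\ell_i$. In either case they meet at most $Ck/(2^i\ell)+Ck/b_j$ cells of level $j$.

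Split a nonterminal cell $I$ of level $j$ if $b_j>m\ell$ or $b_j^{s-1/2}\sum_{t\in I}|z(t)|>\lambda^{-d}$. By \eqref{taylor}, the nonterminal cells of the resulting partition have $\mathcal E_I\le C\lambda^{-2d}$. The levels with $b_j>m\ell$ account for at most $2k/\ell$ splits. Number the other levels $n=0,1,\ldots$, so that $b_j\le2^{-n}m\ell$, and use $i=\lfloor n/(4\alpha+4)\rfloor$ on the $n$th. By \eqref{isolated}, the number of splits on this level is at most
\[
\frac{Ck}{2^i\ell}+\frac{Ck}{b_j}+\min\big\{2k,\ 4M_i(z)\lambda^db_j^{s-1/2}\big\}.
\]
The first two terms sum to at most $Ck/\ell$, because $b_j\ge L\ge\ell$. With \eqref{Mi} we obtain
\[
\E|\mathcal P|\le1+\frac{Ck}\ell+Ck\sum_{n\ge0}\min\big\{1,\ 2^{-n/4}\sqrt\rho\,\sigma(\ell)\,\ell^{s-1/2}\big\}.
\]
If $\rho\ge1$, take $\ell=1$ to get $\E|\mathcal P|\le1+Ck\log(e\rho)$. If $\rho<1$, take $\ell=\rho^{-1/(2d)}$ when $\alpha>0$, and $\ell=\{\rho\log(e/\rho)\}^{-1/(2d)}$ when $\alpha=0$. Both values lie in $[1,L]$ and give $\E|\mathcal P|\le1+Ck/\ell$. Now \eqref{reduction} gives the upper bounds in (a) and (b). \eop

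\pf{Theorem \ref{thmhigh}, lower bounds} If $\rho\ge1$, Lemma \ref{lembasic}(ii) gives $R\ge cR_*$. Let $\rho<1$, so that $k\Phi(\rho)=N/h_*$.

\step{Step 1: reduction to one window.} Let $c_0$ be a small constant. If $\max(h_*,L)>c_0N$, then $R_*\le CV(N)$ and Lemma \ref{lembasic}(i) applies. Otherwise we must show $R\ge c\lambda^{-2d}/\max(h_*,L)$.

If $h_*<L$, increase the real number $m$ in \eqref{defA} and \eqref{defh} until $h_*=L$ or $\rho=1$. In the second event, $h_*=m\ge cL$ by Lemma \ref{lemalg}. So it suffices to prove $R\ge c\lambda^{-2d}/h_*$ when
\[
m\ge N/k,\qquad\rho\le1,\qquad cL\le h_*\le c_0N .
\]
We shall construct two random signals in a window of length $Ch_*$, each with at most $Ch_*/m$ knots. Their values will be at squared distance at least $c\lambda^{-2d}$, and the corresponding laws of the data will be at total variation distance at most $1-c$. Lemma \ref{lemassouad} with $\lfloor c_0N/h_*\rfloor$ disjoint windows then gives the claim.

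\step{Step 2: clustered knots, for $d\ge s+\frac12$.} Let $\ell=\lceil h_*/m\rceil$ and $h=\lceil m\rceil\ell\asymp h_*$. Let $\kappa$ be the $p$-fold convolution of $\ell^{-1}\1_{[0,\ell)}$. Then $\psi=\psi_h*\kappa$ has at most $C\ell$ knots. Since $|\hat\kappa|^2\le\ell^{-1}F_\ell\min\{1,\pi/(\ell|\omega|)\}^{2p-2}$, we have
\[
|\omega|^{2d}|\hat\psi|^2\le C|\omega|^{2d-2s}|\hat\kappa|^2\le C\ell^\beta F_\ell .
\]
So Lemma \ref{lemcompare} applies to $\psi$ with $G=C(\lambda^{2d}h^{2s-1}T_h+\ell^\beta T_\ell)$. Compare $0$ with $a\psi(\cdot-U)$, where $U$ is uniform on $[0,h)$ and $a^2=\varepsilon\lambda^{-2d}h^{1-2s}$. The separation follows from \eqref{energy}. As $\ell^{-2d}\asymp\rho$, we have $a^2\ell^\beta\le C\varepsilon\log(em)$. Hence
\[
\E e^{a^2G(U-U')}\le e^{C\varepsilon}\big\{1+(2\ell/h)(em)^{C\varepsilon}\big\}\le C .
\]

\step{Step 3: scattered knots, for $d<s+\frac12$ and $y\ge y_0$.} The constant $y_0>0$ is fixed in Step 4. Let $n=\lceil h_*/m\rceil$, $m'=\lceil m\rceil$ and $h=2nm'\asymp h_*$. By \eqref{balance} and $h_*\ge cL$,
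\begin{equation}\label{balance2}
An^2h^{2s-1}\asymp\lambda^{-2d},\qquad An^2h^\beta\le C .
\end{equation}
For $0\le i<n$, let $U_i$ be independent and uniform on $[2im',(2i+1)m')$. Let $z$ equal $a=\sqrt{\varepsilon A}$ at these points and $0$ elsewhere. Compare $0$ with $\psi_h*z$. The separation follows from \eqref{energy} and \eqref{balance2}. With $G$ from Lemma \ref{lemkernel} and an independent copy $z'$,
\[
\ip{z}{Gz'}\le C+Ca^2\sum_{i\ne j}H(U_i-U_j')+Ca^2\sum_iH(U_i-U_i').
\]
The middle term vanishes if $d\ge s$. If $d<s$, then $-1<\beta<0$ and $|U_i-U_j'|\ge m'|i-j|$, so this term is at most $Ca^2n^2h^\beta\le C$. The terms of the last sum are independent. By Lemma \ref{lemkernel}(ii),
\[
\E\exp\ip{z}{Gz'}\le C\exp\big(Ca^2e^{Ca^2}\,n\,m^{\max(\beta,-1)}\big).
\]
If $d\ge s$, the exponent is at most $C(1+y)^{1/2}/y\le C$, because $A\asymp\Lambda(y)$ and $n/m\asymp1/y$. If $d<s$, then $A\ge c$ and \eqref{balance2} give $n^{2+\beta}m^\beta\le C$. So $nm^\beta\le Cm^{\beta(1+\beta)/(2+\beta)}$, which is a negative power of $m$. Since $a^2\le C\varepsilon\log(em)$, the exponent is again bounded.

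\step{Step 4: moment matching, for $d<s+\frac12$ and $y<y_0$.} By \eqref{balance} and $h_*\ge cL$, we have $h_*^{1+\beta}\Lambda(y)/y\le C$. For small $y_0$ this forces $\beta<-1$, that is, $d>s$. Let $h=\lceil h_*\rceil$. By \eqref{balance}, $\lambda^{2d}h^{2s}\asymp y\log(e/y)\le1$. Hence $|\hat\psi_h|^2/f\le\varsigma^{-2}$ for a constant $\varsigma>0$ that does not depend on $y_0$. By Lemma \ref{lemcompare}(ii), total variation distances for $X+\psi_h*z$ are at most those for $z+\varsigma Z$.

Put
\[
J=\lceil2\log(1/y)\rceil\asymp1/A,\qquad K=\varsigma\sqrt J/e,\qquad\eta=\varepsilon/(m\sqrt J).
\]
For small $\varepsilon$ we have $2\eta J/K\le1/m$, and in particular $\eta\le K/(2m)$. Give the polynomials of degree at most $J$ the supremum norm on $[-K,K]$. Bernstein's inequality $|P'(u)|\le J\|P\|_\infty(K^2-u^2)^{-1/2}$ shows that $P\mapsto P(\eta)-P(0)$ has norm at most $1/m$. By the Hahn--Banach and Riesz theorems, this functional is represented by a signed measure $\vartheta_+-\vartheta_-$ on $[-K,K]$ of total variation at most $1/m$. Taking $P=1$ shows that $\vartheta_+$ and $\vartheta_-$ have the same mass $w\le1/(2m)$. Define the probability measures
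\[
Q_1=\frac{\delta_0+\vartheta_+}{1+w},\qquad Q_0=\frac{\delta_\eta+\vartheta_-}{1+w}.
\]
Their moments agree up to order $J$, and their $j$th moments differ by at most $2K^j/m$. The density of $Q_1*N(0,\varsigma^2)$ is at least half that of $N(0,\varsigma^2)$. Expanding in Hermite polynomials and using $j!\ge(j/e)^j$ gives
\[
\chi^2\big(Q_0*N(0,\varsigma^2),\,Q_1*N(0,\varsigma^2)\big)\le2\sum_{j>J}\frac{(2K^j/m)^2}{\varsigma^{2j}j!}\le\frac{8e^{-J}}{m^2}\le\frac{8y^2}{m^2}\le\frac{16y}{h}.
\]

On $[0,h)$, let $z^1(t)$ be i.i.d.\ with law $Q_1$, and let $z^0(t)+\eta$ be i.i.d.\ with law $Q_0$. Both sequences vanish elsewhere. Put $g=\eta\,\psi_h*\1_{[0,h)}$. The $h$-fold product has $\chi^2$ divergence at most $e^{16y}-1$. So, for small $y_0$,
\[
\TV(X+\psi_h*z^1,\ X+\psi_h*z^0+g)\le1/10 .
\]
Since $2s+2-2d>1$ and $h\ge cL$, \eqref{balance} gives
\[
\|g\|_*^2\le C\eta^2\int_0^\pi\min(h,\pi/\omega)^{2s+2}(\lambda+\omega)^{2d}d\omega\le C\eta^2h^{2s+1}\lambda^{2d}\le C\varepsilon^2 .
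\]
Fix $\varepsilon$ so that $\|g\|_*\le1/10$. By Lemma \ref{lemcompare}(i), $\TV(X+\psi_h*z^1,X+\psi_h*z^0)\le1/5$.

Each entry of $z^0$ or $z^1$ is bounded by $2K$ and is nonzero with probability at most $1/(2m)$. The sums $\sum_tz^1(t)$ and $\sum_tz^0(t)$ have means that differ by $h\eta$. Their variances are at most $2hK^2/m\le C\varepsilon^{-2}yJ^2(h\eta)^2$. Take $y_0$ small. By the inequalities of Markov and Chebyshev, with probability at least $9/10$ the sequence $z^i$ has at most $10h/m$ nonzero entries and a sum within $h\eta/4$ of its mean. Condition each $z^i$ on its event. The total variation distance is then at most $2/5$, and the number of knots is at most $Ch_*/m$. By \eqref{energy}, the squared separation is at least $c\eta^2h^{2s+1}\ge c\lambda^{-2d}$. This is what Step 1 required. \eop

\pf{Corollary \ref{corLS}} For $d\le q+\frac12$, use Theorems \ref{thmLS} and \ref{thmlow}. Let $d>q+\frac12$ and $m=L$. Then $R_{LS}\asymp\lambda^{1-2d}$ and $\rho=\lambda^{2d-2q-1+o(1)}$. For small $\lambda$ we have $R_*\asymp\lambda^{1-2d}(1/k+\rho^{1/D})$. The term $1/k\le\lambda$ is negligible because $2d-2q-1<D$. Apply Theorem \ref{thmhigh}. \eop

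\pf{Theorem \ref{thmknown}} If $L>N$, take $\hat\mu_S=Y$. Otherwise use \eqref{reduction} with $\hat v=\1_S\,\Delta^sY$, so that $z=-\1_S\,\xi$. Let $k_I=|S\cap I|$ and $w=\max(1,2d-2s+1)$. A sequence $g$ supported in $S\cap I$ with $|g|\le1$ satisfies $|\hat g|\le k_I$ and $\int|\hat g|^2\le2\pi k_I$. Also $f_\xi\le C|\omega|^{2s-2d}$. Splitting the integral at $|\omega|=1/k_I$ gives $\Var\ip{g}{\xi}\le Ck_I^w$. By \eqref{taylor}, $\E\,\mathcal E_I\le Ck_I^w|I|^{2s-1}$.

Split a nonterminal cell of level $j$ if $k_I^wb_j^{2s-1}>\lambda^{-2d}$. This level then has at most $\min\{N/b_j,\ k(\lambda^{2d}b_j^{2s-1})^{1/w}\}$ splits. The two geometric sequences cross at the value $k(\lambda^{2d}m^{2s-1})^{1/(w+2s-1)}$, so the total is at most a constant times this value. Since $w+2s-1=\max(2q+2,2d)$, the result follows from \eqref{reduction}. \eop

\begin{thebibliography}{99}

\bibitem{BW} J. Beran and A. Weiersh\"auser. On spline regression under Gaussian subordination with long memory. {\it J. Multivariate Anal.} 102, 2011.

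\bibitem{BM} L. Birg\'e and P. Massart. Gaussian model selection. {\it J. Eur. Math. Soc.} 3, 2001.

\bibitem{BS} M. Sh. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. {\it Mat. Sb.} 73, 1967.

\bibitem{CJ} T. T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. {\it Ann. Statist.} 38, 2010.

\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.} 39, 2011.

\bibitem{CDM} E. Caron, J. Dedecker and B. Michel. Gaussian linear model selection in a dependent context. {\it Electron. J. Stat.} 15, 2021.

\bibitem{CLLR} S. Chakar, E. Lebarbier, C. L\'evy-Leduc and S. Robin. A robust approach for estimating change-points in the mean of an AR(1) process. {\it Bernoulli} 23, 2017.

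\bibitem{CCT} O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. {\it Ann. Statist.} 45, 2017.

\bibitem{DS} K. De Brabanter and F. Sabzikar. Asymptotic theory for regression models with fractional local to unity root errors. arXiv:2002.09753, 2020.

\bibitem{Donoho} D. L. Donoho. CART and best-ortho-basis: a connection. {\it Ann. Statist.} 25, 1997.

\bibitem{GHZ} C. Gao, F. Han and C.-H. Zhang. On estimation of isotonic piecewise constant signals. {\it Ann. Statist.} 48, 2020.

\bibitem{HH} P. Hall and J. D. Hart. Nonparametric regression with long-range dependence. {\it Stochastic Process. Appl.} 36, 1990.

\bibitem{JS} I. M. Johnstone and B. W. Silverman. Wavelet threshold estimators for data with correlated noise. {\it J. Roy. Statist. Soc. Ser. B} 59, 1997.

\bibitem{KG} S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv preprint, 2024.

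\bibitem{LM} M. Lavielle and E. Moulines. Least-squares estimation of an unknown number of shifts in a time series. {\it J. Time Ser. Anal.} 21, 2000.

\bibitem{LT} M. Ledoux and M. Talagrand. {\it Probability in Banach Spaces}. Springer, 1991.

\bibitem{Phillips} P. C. B. Phillips. Towards a unified asymptotic theory for autoregression. {\it Biometrika} 74, 1987.

\bibitem{RRRF} G. Romano, G. Rigaill, V. Runge and P. Fearnhead. Detecting abrupt changes in the presence of local fluctuations and autocorrelated noise. {\it J. Amer. Statist. Assoc.} 117, 2022.

\bibitem{SS} F. Sabzikar and D. Surgailis. Invariance principles for tempered fractionally integrated processes. {\it Stochastic Process. Appl.} 128, 2018.

\bibitem{SHH} Y. Shen, Q. Han and F. Han. On a phase transition in general order spline regression. arXiv:2004.10922, 2020.

\bibitem{Tsybakov} A. B. Tsybakov. {\it Introduction to Nonparametric Estimation}. Springer, 2009.

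\bibitem{Wang} Y. Wang. Function estimation via wavelet shrinkage for long-memory data. {\it Ann. Statist.} 24, 1996.

\bibitem{Wishart} J. R. Wishart. Minimax lower bound for kink location estimators in a nonparametric regression model with long-range dependence. arXiv:1107.5859, 2011.

\end{thebibliography}

\end{document}
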